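# A Short Proof of Identification at the Zero Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of the result of Mavroeidis (2021) that the zero lower bound identifies the effects of monetary policy in a structural vector autoregression. The bound displaces an unconstrained Gaussian outcome along a fixed vector. The density of the data above the bound reveals the distribution of that outcome, and the mean of the data then reveals the vector. One linear equation links the vector to the structural parameters. It gives point identification when unconventional policy has no effect on impact, and sharp bounds in closed form, for any number of variables, when it has a partial effect.

## 1. Introduction

The zero lower bound (ZLB) complicates the analysis of structural vector autoregressions (SVARs), but it also carries information. Mavroeidis (2021) showed that it identifies the effects of a monetary policy shock if the unobserved shadow rate has no contemporaneous effect on the economy, and that it bounds them if the shadow rate has a partial effect. This paper proves these results by a more direct route, in the full model with any number of variables and with latent lags.

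The idea is to compare the observed outcome with the one that would occur if the bound were lifted for the current period. Above the bound the two coincide. Since a Normal density is determined by its values on a half-space, the data reveal the mean of the unconstrained outcome. At the bound the two outcomes differ by a multiple of a fixed vector, so the difference between their means reveals that vector. If the shadow rate enters only the policy rule, a binding constraint is just an additional policy shock, and the vector is the impact effect of policy.

The original argument has four main ingredients. Existence and uniqueness of a solution come from a theorem of Gourieroux, Laffont and Monfort (1980). The reduced form is found by solving the model in each regime and reconciling the two solutions through partitioned inverses. Its parameters are shown to be generically identified by combining the dynamic Tobit model of Lee (1999) with a control function regression in the style of Heckman (1979), subject to a rank condition on filtered regressors. Finally, the bounds are derived for two variables by studying the derivative of a rational function, and are computed numerically in larger models.

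Here, one scalar equation replaces the first two ingredients. A comparison of means replaces the third, and it identifies the impact effects at every parameter value, with no filtering and no rank condition. The bounds follow from the signs of two scalars. The step I retain from the original is the use of orthogonality of the shocks to recover the policy rule from the impact effect.

Several later papers study this model. The closest to my change of variables is the canonical form of Duffy, Mavroeidis and Wycherley (2023, Proposition 2.1), which takes the coherency condition as given and is used to study time series properties. Aruoba, Mlikota, Schorfheide and Villalvazo (2022) give conditions for a unique reduced form in a related specification. Ikeda, Li, Mavroeidis and Zanetti (2022) combine the original identification results with sign restrictions. Duffy and Mavroeidis (2026) identify a much larger class of nonlinear SVARs up to an orthogonal matrix, but their theorem takes all the endogenous variables to be observed, whereas the shadow rate is censored. Representing a binding constraint by additional policy shocks is a familiar device for solving equilibrium models; see Holden (2023). The facts about Normal densities that I use are classical. No result from these papers is needed in the proofs.

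Section 2 presents the argument in a static model with two variables. Section 3 states the general results, and Section 4 concludes. The Appendix contains the proofs.

## 2. A static simultaneous equations model

Let inflation $\pi_t$, the policy rate $r_t$ and the shadow rate $r_t^*$ satisfy
$$
\pi_t=c+\beta r_t+\beta^*x_t+\varepsilon_{1t},\qquad r_t^*=r^n+\gamma\pi_t+\varepsilon_{2t},\qquad r_t=\max(r_t^*,0),
$$
where $x_t:=r_t^*-r_t$ and the shocks are independent and Normal. The coefficients $\beta$ and $\beta^*$ measure the effects of conventional and unconventional policy.

Suppose that $\beta^*=0$ and $\gamma\beta<1$, and write the policy rule as
$$
r_t=r^n+\gamma\pi_t+(\varepsilon_{2t}-x_t).
$$
This is the model without a bound, with policy shock $\varepsilon_{2t}-x_t$. Let $W_t\sim N(\mu,\Omega)$ be the value that $(\pi_t,r_t)'$ would take without a bound. By linearity,
$$
\binom{\pi_t}{r_t}=W_t-\binom{\beta}{1}\frac{x_t}{1-\gamma\beta}.
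$$
Because $Ex_t<0$, taking expectations gives
$$
\beta=\frac{E\pi_t-\mu_1}{Er_t-\mu_2}.
$$
On the half-plane $r>0$, the data have the $N(\mu,\Omega)$ density. This determines $\mu$, and hence $\beta$. The general proof follows the same steps.

## 3. SVAR with a lower bound

Let $Y_t=(Y_{1t}',Y_{2t})'$ have $k$ elements, the last of which is bounded below by a known $b$. Throughout, subscripts 1 and 2 refer to the first $k-1$ coordinates and the last coordinate. The censored and kinked SVAR is
$$
\begin{pmatrix}A_{11}&A_{12}^*&A_{12}\\A_{21}&A_{22}^*&A_{22}\end{pmatrix}
\begin{pmatrix}Y_{1t}\\Y_{2t}^*\\Y_{2t}\end{pmatrix}
=BX_t+B^*X_t^*+\varepsilon_t,\qquad t\ge1, \tag{1}
$$
with $Y_{2t}=\max(Y_{2t}^*,b)$ at all dates. The vector $X_t$ contains $Y_{t-1},\dots,Y_{t-p}$ and other predetermined variables $X_{0t}$, and $X_t^*=(Y_{2,t-1}^*,\dots,Y_{2,t-p}^*)'$. The shock $\varepsilon_t$ is $N(0,I_k)$ and independent of the initial values, earlier shocks and $X_{01},\dots,X_{0t}$. Only $(Y_t,X_t)_{t\ge1}$ is observed, and a parameter is *identified* if the distribution of these data determines it.

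Define
$$
\overline A:=\begin{pmatrix}A_{11}&\overline A_{12}\\A_{21}&\overline A_{22}\end{pmatrix},\qquad
A^*:=\begin{pmatrix}A_{11}&A_{12}^*\\A_{21}&A_{22}^*\end{pmatrix},\qquad
\overline A_{i2}:=A_{i2}+A_{i2}^*.
$$
Let $a^*$ be the last column of $A^*$ and $e$ the last column of $I_k$. As in Mavroeidis (2021), $A_{11}$ is nonsingular. Propositions 1–3 below correspond to the propositions with the same numbers in that paper.

The model is *coherent and complete* if (1) has exactly one solution for every value of its right-hand side.

**Proposition 1.** *A necessary and sufficient condition for coherency and completeness is that $\det A^*\ne0$ and*
$$
\kappa:=\frac{\det\overline A}{\det A^*}
=\frac{\overline A_{22}-A_{21}A_{11}^{-1}\overline A_{12}}{A_{22}^*-A_{21}A_{11}^{-1}A_{12}^*}>0. \tag{2}
$$

I maintain (2) in the rest of this section. Let $S$ be the matrix that selects the $p$ lags of $Y_{2t}$ from $X_t$, and put
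$$
\overline C:=\overline A^{-1}(B+B^*S),\qquad \overline C^*:=\kappa\overline A^{-1}B^*,\qquad u_t:=\overline A^{-1}\varepsilon_t,\qquad \Omega:=\operatorname{var}(u_t).
$$

**Proposition 2.** *Starting from $\overline x_t=\kappa^{-1}\min(Y_{2t}^*-b,0)$ for $t\le0$, define*
$$
W_t=\overline CX_t+\overline C^*(\overline x_{t-1},\dots,\overline x_{t-p})'+u_t,\qquad \overline x_t=\min(W_{2t}-b,0). \tag{3}
$$
*The solution of (1) is*
$$
Y_t=W_t-v\,\overline x_t,\qquad Y_{2t}^*=Y_{2t}+\kappa\,\overline x_t, \tag{4}
$$
*where $v$ has the form $(\widetilde\beta',1)'$ and is determined by*
$$
\overline Av=\kappa a^*. \tag{5}
$$
*In particular, whenever $A_{22}^*\neq0$,*
$$
\widetilde\beta=(A_{11}-A_{12}^*A_{22}^{*-1}A_{21})^{-1}(A_{12}^*A_{22}^{*-1}A_{22}-A_{12}). \tag{6}
$$

The vector $W_t$ is the outcome with the bound lifted in period $t$. To recover the original notation, write $\overline Y_{2t}^*$ for $W_{2t}$ and note that $\overline x_t=D_t(W_{2t}-b)$, where $D_t=1_{\{Y_{2t}=b\}}$. Then (4) gives $Y_{1t}=W_{1t}-\widetilde\beta D_t(W_{2t}-b)$ and $Y_{2t}=\max(W_{2t},b)$.

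### 3.1 Identification

#### 3.1.1 Reduced-form parameters

For $t>p$, let $G_t$ be the event that $Y_{2,t-1},\dots,Y_{2,t-p}$ all exceed $b$. On this event the latent lags drop out of (3).

**Lemma 1.** *(i) The parameters $\Omega$ and $\widetilde\beta$ are identified.*

*(ii) Suppose that each $X_t$ has a finite mean, and that no fixed nonzero linear combination of $X_t$ vanishes almost surely on $G_t$ for all $t>p$. Then $\overline C$ and $\overline C^*$ are also identified.*

Propositions 3 and 4 use only part (i). Part (ii) serves to carry impulse responses beyond the period of impact. Its rank condition is automatic when $X_{0t}=1$, because on $G_t$ the lags of $Y_t$ equal those of $W_t$, which have a joint density.

#### 3.1.2 Structural parameters

Take $\overline A_{22}\neq0$, so that the policy rule can be solved for the policy rate, and normalize its sign to be positive. Define
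$$
\overline\beta:=-A_{11}^{-1}\overline A_{12},\qquad \overline\gamma:=-\overline A_{22}^{-1}A_{21}.
$$
Above the bound, $\overline\beta$ is the impact effect of the policy rate on $Y_{1t}$, the row vector $\overline\gamma$ contains the reaction coefficients, and $\overline A_{22}^{-1}$ is the standard deviation of the shock to the rule. The main result is the following.

**Proposition 3.** *If $A_{12}^*=0$, then $\overline\beta$, $\overline\gamma$ and $\overline A_{22}$ are identified. They are given by $\overline\beta=\widetilde\beta$ and*
$$
\overline\gamma=(\Omega_{12}'-\Omega_{22}\overline\beta')(\Omega_{11}-\Omega_{12}\overline\beta')^{-1},\qquad
\overline A_{22}^{-1}=\sqrt{(-\overline\gamma,1)\,\Omega\,(-\overline\gamma,1)'}. \tag{7}
$$
*The inverse in (7) exists, and (7) holds, for any value of $A_{12}^*$.*

*Remarks.* 1. The policy shock is $\varepsilon_{2t}=\overline A_{22}(-\overline\gamma,1)u_t$, so the joint distribution of $u_t$ and $\varepsilon_{2t}$ is identified. The impulse responses to $\varepsilon_{2t}$ then follow from (3), (4) and Lemma 1.

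2. No restriction is placed on $B^*$ or $A_{22}$. The shadow rate may have lagged effects, and the policy rule may change at the bound.

Now allow the shadow rate to have an effect on impact. Following Mavroeidis (2021), let
$$
A_{12}^*=\lambda\overline A_{12},\qquad A_{22}^*=\overline A_{22}/\zeta,\qquad \zeta>0,\qquad \xi:=\lambda\zeta. \tag{8}
$$
Here $\lambda$ is the relative efficacy of unconventional policy and $\zeta$ is the relative slope of the rule at the bound. By (7), the identified set for $\overline\beta$ determines the identified set for $(\overline\beta,\overline\gamma,\overline A_{22})$. It can be expressed in terms of the identified quantities
$$
\gamma_0:=\Omega_{12}'\Omega_{11}^{-1},\qquad \sigma^2:=\Omega_{22}-\gamma_0\Omega_{12},\qquad \rho:=\gamma_0\widetilde\beta,\qquad m:=\sigma^2\widetilde\beta'\Omega_{11}^{-1}\widetilde\beta.
$$

**Proposition 4.** *Suppose that (8) holds.*

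*(i) If $\rho\ge1$, then $\lambda<0$.*

*(ii) If $\widetilde\beta\ne0$, the sharp identified set for $\overline\beta$ under the restriction $\xi\in[0,1]$ is*
$$
\{\widetilde\beta/g:\ \rho<g\le1,\ g\ne0\}. \tag{9}
$$
*The value of $\xi$ at the point $\widetilde\beta/g$ is*
$$
\xi=\frac{(1-g)(g-\rho)}{m+(1-\rho)(g-\rho)}. \tag{10}
$$

*(iii) If $\widetilde\beta=0$, the sharp identified set under the same restriction is $\{\beta\in\mathbb R^{k-1}:\gamma_0\beta\ne1\}$.*

*Both sets are unchanged if one also imposes $\zeta=1$.*

*Remarks.* 1. The model of Section 2 has $k=2$, $\zeta=1$ and $\beta^*=\lambda\beta$. Let $\widetilde\beta\ne0$. If $\rho=0$, then (9) is the half-line that starts at $\widetilde\beta$ and points away from zero. If $0<\rho<1$, it is the interval from $\widetilde\beta$ to $1/\gamma_0$, without the latter endpoint. Together with part (i), this gives the bounds in Mavroeidis (2021, Section 2.1.2). Those bounds leave $\beta$ unrestricted when $\rho<0$, whereas (9) excludes the values between $1/\gamma_0$ and $\widetilde\beta$.

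2. With $h=g-\rho$, equation (10) reads $h^2-(1-\xi)(1-\rho)h+m\xi=0$. So, for any $k$, each $\xi$ corresponds to at most two points of (9), and must satisfy $(1-\xi)^2(1-\rho)^2\ge4m\xi$. For $k=2$ this is the discriminant bound on the efficacy of unconventional policy in Appendix A.1.1 of that paper.

## 4. Conclusion

A lower bound moves the economy along a single direction, which can be recovered by comparing the mean of the data with the mean implied by their density above the bound. When unconventional policy has no effect on impact, this direction is the effect of a policy shock. When it has a partial effect of the form (8) and the kink is nonzero, only one scalar remains unknown, and its range is explicit however many variables the model contains.

## Appendix A: Proofs

### A.1 Proof of Propositions 1 and 2

The two expressions for $\kappa$ in (2) agree on dividing both determinants by $\det A_{11}$. Put $x_t:=Y_{2t}^*-Y_{2t}=\min(Y_{2t}^*-b,0)$. Then (1) reads
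$$
\overline AY_t+a^*x_t=BX_t+B^*X_t^*+\varepsilon_t.
$$
On the open half-space $Y_{2t}^*>b$, the left-hand side is $\overline A(Y_{1t}',Y_{2t}^*)'$. So if $\overline A$ is singular, both uniqueness and (2) fail.

Otherwise, let $d:=\overline A^{-1}a^*$ and $W_t:=\overline A^{-1}(BX_t+B^*X_t^*+\varepsilon_t)$. The model becomes $Y_t+d\,x_t=W_t$. The first $k-1$ rows determine $Y_{1t}$ once $Y_{2t}^*$ is known, and the last row is
$$
\max(Y_{2t}^*-b,0)+d_2\min(Y_{2t}^*-b,0)=W_{2t}-b. \tag{11}
$$
As a function of $Y_{2t}^*$, the left-hand side is a broken line with slopes $d_2$ and $1$. It is a bijection of $\mathbb R$ if and only if $d_2>0$. By Cramer's rule, $d_2=\det A^*/\det\overline A$. This proves Proposition 1.

When $d_2=1/\kappa>0$, taking negative parts in (11) gives $x_t=\kappa\overline x_t$, where $\overline x_t=\min(W_{2t}-b,0)$. This is (4) and (5) with $v=\kappa d$, whose last element is one. The initial values also satisfy $x_t=\kappa\overline x_t$, so
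$$
X_t^*=SX_t+\kappa(\overline x_{t-1},\dots,\overline x_{t-p})'.
$$
Substituting this in the definition of $W_t$ gives (3). To obtain (6), premultiply (5) by $(I_{k-1},-A_{12}^*A_{22}^{*-1})$, which annihilates $a^*$. The matrix inverted in (6) has determinant $\det A^*/A_{22}^*\ne0$. ∎

### A.2 Proof of Lemma 1

By (4), $Y_{2t}>b$ if and only if $W_{2t}>b$, and in that case $Y_t=W_t$. Thus the distributions of $Y_t$ and $W_t$, conditional on any information, agree on the half-space $H:=\{y:y_2>b\}$.

(i) Fix $t>p$. The event $G_t$ is determined by $X_t$. It has positive probability, because each $W_{2s}$ is conditionally Normal with positive variance given the past.

Condition on a value of $X_t$ for which $G_t$ occurs. By (3), $W_t\sim N(\mu,\Omega)$ with $\mu=\overline CX_t$. Its log density is a quadratic polynomial with Hessian $-\Omega^{-1}$ and maximizer $\mu$. The data determine this polynomial on $H$, and hence everywhere, so they determine $\mu$ and $\Omega$. Next, (4) gives
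$$
E(Y_t\mid X_t)=\mu-v\,E(\overline x_t\mid X_t).
$$
The number $E(\overline x_t\mid X_t)=E[\min(W_{2t}-b,0)\mid X_t]$ is strictly negative and is determined by $\mu$ and $\Omega$. Hence $v$, and so $\widetilde\beta$, is identified.

(ii) Part (i) determines $\overline CX_t$ on $G_t$ for every $t>p$, so the rank condition identifies $\overline C$.

Fix $s>p$. For $t\ge s$, the density of $W_t$ given $G_s$ has the form $\int\phi_\Omega(y-\mu)\,P(d\mu)$, where $\phi_\Omega$ is the $N(0,\Omega)$ density and $P$ is a probability measure. This function is analytic in $y$: the integrand is entire and, for $y$ in a compact subset of $\mathbb C^k$, bounded uniformly in $\mu$. It is therefore determined by its values on $H$. So the distribution of $W_t$ given $G_s$ is identified, as is that of $\overline x_t$. Both have finite means, by induction in (3).

Let $c_1,\dots,c_p$ be the columns of $\overline C^*$. Since $\overline x_{s-1}=\dots=\overline x_{s-p}=0$ on $G_s$, equation (3) gives
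$$
E(W_{s+j}\mid G_s)-\overline C\,E(X_{s+j}\mid G_s)=\sum_{i=1}^jc_i\,E(\overline x_{s+j-i}\mid G_s),\qquad j=1,\dots,p.
$$
All the expectations are identified. The system is triangular with diagonal $E(\overline x_s\mid G_s)<0$, so it determines $c_1,\dots,c_p$. ∎

### A.3 Proof of Proposition 3

The two blocks of rows of $\overline A$ are $A_{11}(I_{k-1},-\overline\beta)$ and $\overline A_{22}(-\overline\gamma,1)$. The first block of (5) is therefore
$$
A_{11}(\widetilde\beta-\overline\beta)=\kappa A_{12}^*,
$$
so $A_{12}^*=0$ gives $\overline\beta=\widetilde\beta$.

For any $A_{12}^*$, the last row of $\overline A\Omega\overline A'=I_k$ gives
$$
(-\overline\gamma,1)\,\Omega\,(I_{k-1},-\overline\beta)'=0,\qquad \overline A_{22}^2\,(-\overline\gamma,1)\,\Omega\,(-\overline\gamma,1)'=1.
$$
The matrix $\Omega(I_{k-1},-\overline\beta)'$ has rank $k-1$. The first equation says that its last row, $\Omega_{12}'-\Omega_{22}\overline\beta'$, equals $\overline\gamma$ times its upper block, $\Omega_{11}-\Omega_{12}\overline\beta'$. That block must then have rank $k-1$, and (7) follows. Lemma 1(i) identifies $\widetilde\beta$ and $\Omega$, which completes the proof. ∎

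### A.4 Proof of Proposition 4

Since $(-\gamma_0,1)\Omega=\sigma^2e'$ and $\overline A'\overline A=\Omega^{-1}$,
$$
\sigma^2(\overline Ae)'\overline A=(-\gamma_0,1). \tag{12}
$$
In particular $\sigma^2\|\overline Ae\|^2=1$, so $\theta:=\sigma^2\overline A_{22}^2$ lies in $(0,1]$.

*The bounds.* Restriction (8) says that $\zeta a^*=\xi\overline Ae+(1-\xi)\overline A_{22}e$. With $g:=1-\kappa\xi/\zeta$ and $\alpha:=\kappa(1-\xi)/\zeta$, equation (5) becomes
$$
\overline A\binom{\widetilde\beta}{g}=\alpha\overline A_{22}\,e. \tag{13}
$$
Taking the first block of (13), and then premultiplying (13) by $\sigma^2(\overline Ae)'$, gives
$$
\widetilde\beta=g\overline\beta,\qquad g-\rho=\alpha\theta. \tag{14}
$$
Hence $1-\rho=(\kappa/\zeta)\,[\theta+(1-\theta)\xi]$, which is positive if $\xi\ge0$. This proves (i).

If $\widetilde\beta\ne0$, then $g\ne0$ by (14) and $\alpha\ne0$ by (13). So $\xi\in[0,1]$ implies $g\le1$ and $\alpha>0$, and (14) places $\overline\beta$ in the set (9). For (10), take squared norms in (13) and multiply by $\sigma^2$. The identity $z'\Omega^{-1}z=z_1'\Omega_{11}^{-1}z_1+(z_2-\gamma_0z_1)^2/\sigma^2$ gives
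$$
m+(g-\rho)^2=\alpha^2\theta=\alpha(g-\rho).
$$
Solving for $\alpha$ and substituting in $\xi=(1-g)/(1-g+\alpha)$ yields (10).

*Sharpness.* A nonsingular $\overline A$ has $A_{11}$ nonsingular and $\overline\beta=\beta$ if and only if $\overline A(\beta',1)'=\delta e$ for some $\delta\ne0$. Indeed, this equation says that the first $k-1$ rows of $\overline A$, which are independent, equal $A_{11}(I_{k-1},-\beta)$. In that case (12) gives $1-\gamma_0\beta=\delta\sigma^2\overline A_{22}$, so $\overline A_{22}\ne0$ if and only if $\gamma_0\beta\ne1$. This shows that the restriction in (iii) is necessary.

Conversely, given $\beta$ with $\gamma_0\beta\ne1$, choose an orthogonal $Q$ that maps $\Omega^{-1/2}(\beta',1)'$ to a multiple of $e$. Set $\overline A=\pm Q\Omega^{-1/2}$, with the sign that makes $\overline A_{22}>0$. This matrix reproduces $\Omega$ and has $\overline\beta=\beta$. Set $\zeta=1$ and choose $\kappa$ and $\lambda$ as follows.

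* If $\widetilde\beta=0$, take $\kappa=\lambda=1$.
* If $\widetilde\beta\neq0$ and $\beta=\widetilde\beta/g$ belongs to (9), then $\gamma_0\beta=\rho/g\ne1$, so the construction applies. Equation (13) holds for some $\alpha$, and (14) gives $\alpha>0$. Take $\kappa=1-g+\alpha>0$ and $\lambda=(1-g)/\kappa\in[0,1)$.

In both cases, the vector $a^*$ defined by (8) satisfies $\overline Av=\kappa a^*$. The last element of $\overline A^{-1}a^*$ is then $1/\kappa>0$, so by Section A.1 the structure is coherent and complete and has the given $v$. Finally, set
$$
B^*=\overline A\,\overline C^*/\kappa,\qquad B=\overline A\,\overline C-B^*S,\qquad \varepsilon_t=\overline Au_t,
$$
and let the unobserved initial shadow rates be $Y_{2t}+\kappa\overline x_t$ for $t\le0$. By Proposition 2, this structure generates the same observed data. ∎

## References

Aruoba, S. B., M. Mlikota, F. Schorfheide and S. Villalvazo (2022): "SVARs with Occasionally-Binding Constraints," *Journal of Econometrics*, 231, 477–499.

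Duffy, J. A., and S. Mavroeidis (2026): "Identification in (Endogenously) Nonlinear SVARs Is Easier Than You Think," arXiv:2604.07718.

Duffy, J. A., S. Mavroeidis and S. Wycherley (2023): "Stationarity with Occasionally Binding Constraints," arXiv:2307.06190.

Gourieroux, C., J.-J. Laffont and A. Monfort (1980): "Coherency Conditions in Simultaneous Linear Equation Models with Endogenous Switching Regimes," *Econometrica*, 48, 675–695.

Heckman, J. J. (1979): "Sample Selection Bias as a Specification Error," *Econometrica*, 47, 153–161.

Holden, T. D. (2023): "Existence and Uniqueness of Solutions to Dynamic Models with Occasionally Binding Constraints," *Review of Economics and Statistics*, 105, 1481–1499.

Ikeda, D., S. Li, S. Mavroeidis and F. Zanetti (2022): "Testing the Effectiveness of Unconventional Monetary Policy in Japan and the United States," arXiv:2012.15158.

Lee, L.-F. (1999): "Estimation of Dynamic and ARCH Tobit Models," *Journal of Econometrics*, 92, 355–390.

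Mavroeidis, S. (2021): "Identification at the Zero Lower Bound," *Econometrica*, 89, 2855–2885. Section and proposition numbers refer to arXiv:2103.12779.
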